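# Euclidean Reformulations of Convex Feasibility Problems on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether convex feasibility on a Hadamard manifold $M$ is ordinary convex feasibility in disguise, when any finite number of new variables is allowed. Call $\Phi:M\to\mathbb R^N$ an exact lift if closed geodesically convex sets have a common point exactly when the convex hulls of their images do. We prove that a symmetric Hadamard manifold has a smooth exact lift if and only if it is Euclidean or has rank one. In particular, the positive definite matrices of order at least two, with the affine-invariant metric, have no smooth exact lift, even locally. We also construct arbitrarily small perturbations of hyperbolic space containing families of $m$ geodesic segments whose intersection pattern requires Euclidean dimension of order $m^{1/3}$, however the Euclidean convex sets are chosen. This order is optimal for nonoverlapping segments on surfaces. Finally, on real, complex and quaternionic hyperbolic spaces, we find an $\varepsilon$-approximate common solution of two Lipschitz pseudomonotone variational inequalities and a demicontractive fixed point problem. The number of iterations is polynomial in the dimension and linear in $\log(1/\varepsilon)$ and in a known bound on the distance to a solution.

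**Mathematics Subject Classification:** 90C25, 53C35, 52A35, 47J25

**Keywords:** convex feasibility problem, Hadamard manifold, symmetric space, exact lift, intersection pattern, variational inequality

# 1 Introduction

Let $C_1,\dots,C_m$ be closed geodesically convex subsets of a Hadamard manifold $M$. The convex feasibility problem (CFP) asks for a point of $C_1\cap\dots\cap C_m$.

In 2012, Bento and Melo [1] gave a subgradient method for CFPs on Riemannian manifolds. In 2015, Wang, Li and Yao [2] treated manifolds with curvature bounded below. In 2024, Bao, Ma, Ge and He [3] studied the problem

$$\text{find } x\in\Omega:=Fix(U)\cap VI(M,A)\cap VI(M,B),\tag{1.1}$$

where $U$ is a demicontractive mapping and $A,B$ are pseudomonotone vector fields.

The usual reason for working on a manifold, given also in [3], is that a nonconvex problem may become convex in a suitable metric. A change of variables can have the same effect. The test manifold of [3] is $(0,\infty)$ with the metric $dx^2/x^2$, and the variable $\ln x$ turns it into the real line. Hyperbolic space is curved, but the Klein model turns all of its convex sets into ordinary convex sets. So it is natural to ask which manifolds offer something that Euclidean convexity cannot reproduce.

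The known obstructions concern changes of variables that keep the dimension. By Beltrami's theorem, geodesics can be straightened only in constant curvature (see [4]). In 2016, Kristály et al. [5] showed that several convexity properties of the exponential map force $M$ to be flat. In 2023, Criscitiello, Martínez-Rubio and Boumal [6] used the Klein model to transfer the ellipsoid method to hyperbolic space. They asked whether the technique extends further, and pointed to Beltrami's theorem as the obstacle. These results leave open the use of additional variables, which is how many convex reformulations are obtained.

We allow arbitrarily many additional variables and prove three results.

1. **One map for all problems.** A symmetric Hadamard manifold has a smooth map into some $\mathbb R^N$ that turns every CFP into an equivalent Euclidean CFP if and only if it is Euclidean or has rank one (Theorem 3.4). Thus additional variables overcome Beltrami's obstruction on the complex, quaternionic and octonionic hyperbolic spaces. No smooth map does so on the positive definite matrices of order at least two.

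2. **One problem at a time.** Some arbitrarily small perturbations of hyperbolic space contain $m$ geodesic segments whose feasible and infeasible subfamilies can be reproduced by Euclidean convex sets only in dimension at least of order $m^{1/3}$ (Theorem 3.6). No map and no regularity are assumed here. For nonoverlapping segments on surfaces, this order is sharp (Theorem 3.7).

3. **An algorithm.** On the real, complex and quaternionic hyperbolic spaces of dimension $n$, problem (1.1) with Lipschitz fields is solved to residual $\varepsilon$ in $O(n^4(R+\log(n/\varepsilon)))$ iterations (Theorem 4.1). Here $R$ is a known bound on the distance to a solution, and the Lipschitz and demicontractivity constants are fixed.

The main work is the impossibility part of the first result. We show that a smooth reformulation on $\mathbf H^2\times\mathbb R$, where $\mathbf H^2$ is the hyperbolic plane, forces many algebraic relations among hyperbolic distances. We then exhibit a configuration with many point-line incidences whose distances satisfy no such relation. This result concerns reformulation and gives no lower bound on running time. For polynomial methods that work intrinsically on symmetric spaces, see [7, 8].

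Several ingredients come from elsewhere. Centers of mass defined by minimization are classical [9]. Tancer [10] showed that the intersection patterns of finite projective planes need unbounded Euclidean dimension. In our second result, the patterns are realized by geodesics in a fixed manifold. Its lower bound combines the independent perturbation of incidences, used for curves by Fox, Pach and Suk [11], with the sign counting of Alon, Frankl and Rödl [12]. Its upper bound adapts the neighborly polytope construction of Wegner and Perel'man (see [13]). In Euclidean space, extragradient steps were combined with the ellipsoid method in [14].

Section 2 collects definitions and known tools. Section 3 proves the first two results, and Section 4 proves the third. Section 5 gives an explicit example, and Section 6 states what remains open.

# 2 Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$. Convexity in $M$ means geodesic convexity, while $\operatorname{conv}$ always denotes the ordinary convex hull in $\mathbb R^N$. Smooth means $C^\infty$. We write $\mathbf H^n$ for real hyperbolic space of curvature $-1$.

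The manifold $M$ is *symmetric* if the geodesic reflection at every point is an isometry. It is then the product of a Euclidean space and a symmetric space of noncompact type. Its *rank* is the largest dimension of a flat totally geodesic submanifold. The nonflat spaces of rank one are the real, complex and quaternionic hyperbolic spaces and the octonionic hyperbolic plane [15, 16].

**Definition 2.1** *A map $\Phi:M\to\mathbb R^N$ is an exact lift if, for every finite family of closed convex sets $C_i\subset M$,*

$$\bigcap_i C_i\ne\varnothing\iff\bigcap_i\operatorname{conv}\Phi(C_i)\ne\varnothing .$$

*A map defined on a convex subset of $M$ separates segments if any two disjoint compact geodesic segments in that subset have images with disjoint convex hulls.*

Every exact lift separates segments. Using convex hulls loses no generality: if some rule assigns to each $C$ a convex set containing $\Phi(C)$ and preserves infeasibility, then $\Phi$ is an exact lift.

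**Definition 2.2** *A Euclidean model of dimension $N$ for $C_1,\dots,C_m$ is a family of convex sets $K_1,\dots,K_m\subset\mathbb R^N$ such that, for every nonempty index set $S$, the intersection $\bigcap_{i\in S}C_i$ is nonempty exactly when $\bigcap_{i\in S}K_i$ is nonempty.*

An exact lift provides a model for every family. A general model may be chosen with full knowledge of the family.

**Lemma 2.3** [15, 17] *Let $x,z,p\in M$, $v\in T_zM$ and $\beta\in[0,1]$.*

1. $d^2(\exp_zv,p)\ge d^2(z,p)+\|v\|^2-2\langle v,\exp_z^{-1}p\rangle$.
2. $d^2(\exp_x(\beta\exp_x^{-1}z),p)\le(1-\beta)d^2(x,p)+\beta d^2(z,p)-\beta(1-\beta)d^2(x,z)$.
3. *If $\pi_C$ is the projection onto a closed convex set $C\ni p$, then* $d^2(\pi_Cx,p)\le d^2(x,p)-d^2(x,\pi_Cx)$.
4. *If the sectional curvature is at least $-4$, then*
$$d^2(\exp_zv,p)\le d^2(z,p)+(1+2d(z,p))\|v\|^2-2\langle v,\exp_z^{-1}p\rangle .$$

**Lemma 2.4** (Ostrowski [18]) *Let $\mathcal K$ be a field of meromorphic functions on a plane domain that contains $\mathbb C$ and is closed under differentiation. Let $y_1,\dots,y_r$ be holomorphic there, with derivatives in $\mathcal K$. If they are algebraically dependent over $\mathcal K$, then a nontrivial $\mathbb C$-linear combination of them belongs to $\mathcal K$.*

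**Lemma 2.5** (Warren [19]) *If $I\ge v$, then $I$ real polynomials of degree at most two in $v$ variables take at most $(8eI/v)^v$ sign vectors in $\{+,-\}^I$.*

**Lemma 2.6** (Székely [20]) *There is an absolute constant $C_0\ge1$ with the following property. Between $v$ points and $m$ simple arcs in the plane, any two of which share at most one point, there are at most $C_0((mv)^{2/3}+m+v)$ incidences.*

We use the following configuration of Elekes [21] twice. The grid $G_k$ consists of the $2k^3$ points of $\{1,\dots,k\}\times\{1,\dots,2k^2\}$ and the $k^3$ lines

$$y=ax+b,\qquad a\in\{1,\dots,k\},\quad b\in\{1,\dots,k^2\}.$$

Each line contains exactly $k$ of the points, so there are $k^4$ incidences. Geodesics of the Klein model are straight, so every disc of $\mathbf H^2$ contains copies of $G_k$.

# 3 Main results

We begin with a way to construct exact lifts.

**Lemma 3.1** *Let $\psi:[0,\infty)\to\mathbb R$ be continuous, strictly increasing and unbounded. Suppose that $\Phi,\Psi:M\to\mathbb R^N$ satisfy*

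$$\langle\Psi(x),\Phi(p)\rangle=\psi(d(x,p)),\qquad x,p\in M.\tag{3.1}$$

*Then $\Phi$ is an exact lift. More precisely, if the $C_i$ are closed and convex and $\xi\in\bigcap_i\operatorname{conv}\Phi(C_i)$, then $h(x):=\langle\Psi(x),\xi\rangle$ has a minimizer, and every minimizer lies in $\bigcap_iC_i$.*

**Proof** Fix $i$ and write $\xi=\sum_j\lambda_j\Phi(p_j)$ as a convex combination with $p_j\in C_i$. Then $h(x)=\sum_j\lambda_j\psi(d(x,p_j))$ is continuous and coercive, so it has a minimizer. If $x\notin C_i$, Lemma 2.3(3) gives $h(\pi_{C_i}x)<h(x)$. Hence all minimizers lie in $C_i$. Since $h$ does not depend on $i$, they lie in every $C_i$. The other implication in Definition 2.1 is immediate. ∎

The next lemma is the key step in the opposite direction. It shows that a smooth lift of $\mathbf H^2\times\mathbb R$ determines most distances along a geodesic algebraically, from a bounded amount of data at each point.

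**Lemma 3.2** *Let $D\subset\mathbf H^2$ be an open disc and $J$ an open interval. Let $\Phi:D\times J\to\mathbb R^N$ be a smooth map that separates segments, and let $P\subset D$ be finite. Then there is a field $\mathbb F\subset\mathbb R$, generated over $\mathbb Q$ by at most $N(N+1)|P|$ numbers, with the following property.*

*Let $\gamma$ be a unit speed geodesic of $\mathbf H^2$, let $S\subset P$, and suppose that $p=\gamma(t_p)$ for $p\in S$. If the numbers $t_p$ are algebraically independent over $\mathbb F$, then $|S|\le N(N+1)^2$.*

**Proof** Put $\phi_p(s)=(1,\Phi(p,s))\in\mathbb R^{N+1}$. The proof has four steps.

***Claim 1.*** *After shrinking and translating $J$ so that $0\in J$, each $\phi_p(J)$, $p\in P$, lies in the span of the vectors*

$$v_{p,j}:=\phi_p^{(j)}(0)/j!,\qquad 0\le j\le N.$$

The dimension of $\operatorname{span}\{\phi_p(s),\dots,\phi_p^{(j)}(s)\}$ is a bounded, integer-valued, lower semicontinuous function of $s$. We may therefore shrink $J$ so that it is constant for every $p\in P$ and $j\le N+1$. For fixed $p$, these $N+2$ nested spaces have dimensions between $1$ and $N+1$. So those with indices $j$ and $j+1$ coincide for some $j\le N$.

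Locally, choose a basis of the $j$-th space among its spanning vectors, and use it as the columns of a matrix $Y(s)$. Then $Y'=YT$ for a smooth matrix $T(s)$. Hence the space does not depend on $s$, which proves the claim.

Let $\mathbb F$ be generated by the entries of the vectors $v_{p,j}$. Their first entries are $0$ or $1$, so $N(N+1)|P|$ generators suffice. For $S\subset P$ define

$$W^j(S)=\operatorname{span}\{v_{p,i}:p\in S,\ i\le j\},\qquad \mu(S)=\sum_{j=0}^N\dim W^j(S)\le(N+1)^2 .$$

Now let $S$ be a nonempty subset of $P$ lying on $\gamma$, and put $W=W^N(S)$.

***Claim 2.*** *For small $c>0$, the vectors $\phi_p(ct_p)$, $p\in S$, do not span $W$.*

Otherwise, choose $S_1\subset S$ for which they form a basis, and let $\xi$ be the average of this basis. For small $b\ne0$, the vectors $\phi_p(ct_p+b)$, $p\in S_1$, lie in $W$ by Claim 1 and still form a basis. The coordinates of $\xi$ in the new basis are positive. They sum to one, because all these vectors have first entry one.

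It follows that the images of the two geodesic segments

$$t\mapsto(\gamma(t),ct),\qquad t\mapsto(\gamma(t),ct+b)$$

have intersecting convex hulls. Here $t$ ranges over a compact interval containing the $t_p$, chosen so that both segments lie in $D\times J$. The segments are disjoint, which is a contradiction.

***Claim 3.*** *Let $Z_j$ be the orthogonal complement of $W^{j-1}(S)$ in $W^j(S)$, with $W^{-1}(S)=0$. There are $a_j\in Z_j$, not all zero, such that*

$$\sum_{j=0}^N t_p^{\,j}\langle a_j,v_{p,j}\rangle=0,\qquad p\in S.\tag{3.2}$$

By Claim 2, some nonzero $a(c)\in W$ is orthogonal to all $\phi_p(ct_p)$. Since $W=\bigoplus_jZ_j$, we can rescale $a(c)$ and write

$$a(c)=\sum_jc^{-j}a_j(c),\qquad a_j(c)\in Z_j,\qquad\sum_j\|a_j(c)\|^2=1 .$$

The vector $a_j(c)$ is orthogonal to $v_{p,i}$ for $i<j$. Taylor's formula therefore gives

$$c^{-j}\langle a_j(c),\phi_p(ct_p)\rangle=t_p^{\,j}\langle a_j(c),v_{p,j}\rangle+O(c).$$

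Sum over $j$, and let $c\to0$ along a sequence on which all $a_j(c)$ converge. This yields (3.2).

***Claim 4.*** *If the $t_p$, $p\in S$, are algebraically independent over $\mathbb F$, then $\mu(S\setminus S_0)<\mu(S)$ for some $S_0\subset S$ with $|S_0|\le N$.*

Each $Z_j$ has a basis with entries in $\mathbb F$, by Gram–Schmidt orthogonalization without normalization. In these bases, (3.2) is a linear system in $\dim W\le N+1$ unknowns. It has a nonzero solution, so its rank is at most $N$.

Let $S_0$ index a maximal independent set of its equations. Their coefficients lie in $\mathbb F'=\mathbb F(t_q:q\in S_0)$. Thus the whole system has a nonzero solution $(a_j)$ with entries in $\mathbb F'$.

For $p\in S\setminus S_0$, the number $t_p$ is transcendental over $\mathbb F'$. Hence every coefficient $\langle a_j,v_{p,j}\rangle$ in its equation vanishes. Choose $j$ with $a_j\ne0$. This vector belongs to $W^j(S)$ and is orthogonal to $W^j(S\setminus S_0)$. So the $j$-th term of $\mu$ decreases, and no term increases.

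Finally, apply Claim 4 repeatedly while the remaining set is nonempty. There are at most $(N+1)^2$ rounds, and each removes at most $N$ points. ∎

Hyperbolic distances violate this restriction.

**Lemma 3.3** *Every open disc of $\mathbf H^2$ contains a copy of $G_k$ whose lines have unit speed parametrizations $\gamma_\ell$ with the following property. The $k^4$ numbers $t_{p,\ell}$ defined by $p=\gamma_\ell(t_{p,\ell})$, for $p\in\ell$, are algebraically independent over $\mathbb Q$.*

**Proof** Start with $G_k$ in the Euclidean plane. Let $h_\ell$ be the distance from the origin to $\ell$. For $p\in\ell$, let $u_{p,\ell}$ be the signed distance to $p$ from the foot of the perpendicular, so that $\|p\|^2=h_\ell^2+u_{p,\ell}^2$. Translate the grid so that the $h_\ell$ are distinct, the $\|p\|$ are distinct, and no $u_{p,\ell}$ is zero. This only requires the origin to avoid finitely many lines.

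Center the Klein model at the center of the given disc, and multiply the grid by $z^{-1/2}$. For large $z$ it lies in that disc. Measure hyperbolic arclength on each chord from its midpoint. Then

$$t_{p,\ell}(z)=\operatorname{artanh}\frac{u_{p,\ell}}{\sqrt{z-h_\ell^2}},\qquad t_{p,\ell}'(z)=-\frac{u_{p,\ell}}{2(z-\|p\|^2)\sqrt{z-h_\ell^2}}.\tag{3.3}$$

These functions extend holomorphically to the half-plane $\operatorname{Re}z>\max_p\|p\|^2$. Let $\mathcal K$ be the field generated by $\mathbb C(z)$ and the roots $\sqrt{z-h_\ell^2}$. We show that the functions $t_{p,\ell}$ are algebraically independent over $\mathcal K$.

By Lemma 2.4, it suffices to show that $\sum c_{p,\ell}t_{p,\ell}\in\mathcal K$ forces all the constants $c_{p,\ell}$ to vanish. Since the $h_\ell^2$ are distinct, the products of distinct roots form a basis of $\mathcal K$ over $\mathbb C(z)$. Differentiation preserves the $\mathbb C(z)$-span of each basis element. Differentiating the assumed relation and comparing components gives, for every $\ell$,

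$$\sum_{p\in\ell}c_{p,\ell}\,t'_{p,\ell}(z)=\Big(r_\ell(z)\sqrt{z-h_\ell^2}\Big)',\qquad r_\ell\in\mathbb C(z).$$

Continue this identity to $\operatorname{Re}z>h_\ell^2$. At $z=\|p\|^2$, the right side has residue zero, being the derivative of a meromorphic function. By (3.3), the left side has residue $\pm c_{p,\ell}/2$. Hence $c_{p,\ell}=0$.

Consequently, every nonzero polynomial with rational coefficients in the $t_{p,\ell}(z)$ is a nonzero holomorphic function and has at most countably many zeros. There are countably many such polynomials. Choose a large real $z$ that is a zero of none of them. ∎

We can now prove the classification.

**Theorem 3.4** *For a symmetric Hadamard manifold $M$, the following statements are equivalent.*

1. *$M$ has a smooth exact lift into some $\mathbb R^N$.*
2. *Some open ball of $M$ has a smooth map into some $\mathbb R^N$ that separates segments.*
3. *$M$ is Euclidean or has rank one.*

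**Proof** The implication (1) ⇒ (2) is immediate.

***Claim 1.*** *(3) implies (1).*

In Euclidean space, take the identity. Otherwise $M$ is of noncompact type and has rank one. Let $\mathfrak g$ be the Lie algebra of its isometry group, let $s_p$ be the reflection at $p$, and put $\Phi(p)=\operatorname{Ad}(s_p)\in\operatorname{End}(\mathfrak g)$. This map is smooth.

If $r=d(x,p)$, then $s_xs_p=\exp(2rH)$, where $H$ generates the unit speed translations along a geodesic through $p$ and $x$. The eigenvalues $\nu$ of $\operatorname{ad}H$ are real, symmetric about zero and not all zero. They do not depend on the geodesic, since in rank one the isometries act transitively on unit tangent vectors [16]. Thus

$$\operatorname{tr}\big(\Phi(x)\Phi(p)\big)=\sum_\nu\cosh\big(2\nu\,d(x,p)\big).$$

This has the form (3.1), and Lemma 3.1 applies.

***Claim 2.*** *If (3) fails, every point of $M$ lies in a totally geodesic submanifold homothetic to $\mathbf H^2\times\mathbb R$.*

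The factor of noncompact type is nontrivial. At the given point, take its Cartan involution $\theta$, its Cartan decomposition $\mathfrak k\oplus\mathfrak p$, a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, a restricted root $\alpha$ and a nonzero root vector $E$ for $\alpha$. The vectors $E$, $\theta E$ and $[E,\theta E]$ span a $\theta$-invariant copy of $\mathfrak{sl}_2(\mathbb R)$. Its orbit through the point is a totally geodesic plane of constant negative curvature [16].

If $M$ has a Euclidean factor, multiply this plane by a line in that factor. Otherwise $\dim\mathfrak a\ge2$, and there is a nonzero $H\in\mathfrak a$ with $\alpha(H)=0$. It commutes with the copy of $\mathfrak{sl}_2(\mathbb R)$. The orbit of $\mathfrak{sl}_2(\mathbb R)\oplus\mathbb RH$ is the required product.

***Claim 3.*** *(2) implies (3).*

Suppose that (2) holds and (3) fails. By Claim 2, restriction gives a map $\Phi:D\times J\to\mathbb R^N$ as in Lemma 3.2. Place a copy of $G_k$ in $D$ by Lemma 3.3, and apply Lemma 3.2 to its $2k^3$ points.

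The field $\mathbb F$ has transcendence degree at most $2k^3N(N+1)$ over $\mathbb Q$. Adjoining the numbers $t_{p,\ell}$ of one line raises this degree by at most $N(N+1)^2$. After all $k^3$ lines have been treated, the field contains $k^4$ algebraically independent numbers. Therefore

$$k^4\le2k^3N(N+1)+k^3N(N+1)^2 .$$

This is false for $k>N(N+1)(N+3)$. ∎

**Corollary 3.5** *For $q\ge2$, the real or complex positive definite $q\times q$ matrices with the affine-invariant metric have no smooth exact lift. Neither does a product of two symmetric Hadamard manifolds of positive dimension, unless both are Euclidean. In both cases this remains true for the convex subsets of any one ball.*

**Proof** These manifolds are symmetric, nonflat and of rank at least two. ∎

We next drop both the symmetry of the manifold and the requirement that the reformulation come from a map. Call a family of segments *nonoverlapping* if any two share at most one point.

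**Theorem 3.6** *Let $n\ge2$, and let $g_0$ be the metric of $\mathbf H^n$. There are Hadamard metrics $g$, arbitrarily $C^\infty$-close to $g_0$ and equal to $g_0$ outside any prescribed ball, with the following property. For every $k\ge24$ there are $m=2k^3$ nonoverlapping $g$-geodesic segments, every Euclidean model of which has dimension at least $\lfloor k/24\rfloor$. In particular, $g$ has no exact lift, continuous or not.*

**Proof** Fix $k$ and an open ball $B$. Place a copy of $G_k$ in $B$, inside a totally geodesic plane. Replace each line by a compact segment $\ell\subset B$ containing its $k$ points. Let $\sigma$ assign a sign to each of the $k^4$ incidences.

***Claim 1.*** *For every $\sigma$ there is an arbitrarily small perturbation of $g_0$, supported in $B$, with nonoverlapping geodesic segments $\ell^+,\ell^-\subset B$ such that*

$$\ell^+\cap\ell^-=\varnothing,\qquad p\in\ell^{\sigma(p,\ell)}\ \text{ for every incidence }(p,\ell).\tag{3.4}$$

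Between each two consecutive marked points of $\ell$, choose a closed interval of positive length that misses the marked points and all other segments. Let $Q_\ell$ be the union of these intervals. On the complete geodesic through $\ell$, choose a smooth function $\beta_\ell$ that is locally constant outside $Q_\ell$. Require $\beta_\ell(p)=0$ if $\sigma(p,\ell)=+$, and $\beta_\ell(p)=1$ if $\sigma(p,\ell)=-$.

Let $\pi_\ell$ be the projection onto this complete geodesic. Let $T_\ell^s$ be hyperbolic translation by $s$ along a geodesic meeting $\ell$ perpendicularly. Then $T_\ell^s\ell\cap\ell=\varnothing$ for $s\ne0$. Define

$$F_\ell(x)=T_\ell^{\,\epsilon\beta_\ell(\pi_\ell x)}(x).$$

This map is a local isometry wherever $\pi_\ell x\notin Q_\ell$. As $\epsilon\to0$, it tends smoothly to the identity on compact sets.

Choose a smooth cutoff $\chi_\ell$ that equals one near $Q_\ell$ and has compact support in $B$ disjoint from all other segments. Put

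$$g=g_0+\sum_\ell\chi_\ell\,(F_\ell^*g_0-g_0).$$

Then $g\to g_0$ in $C^\infty$ as $\epsilon\to0$. Moreover, $g=F_\ell^*g_0$ on a neighborhood $O_\ell\subset B$ of $\ell$ that does not depend on $\epsilon$.

For small $\epsilon>0$, the map $F_\ell$ is an embedding of $O_\ell$ whose image contains $\ell$ and $T_\ell^\epsilon\ell$. Let $\ell^+$ and $\ell^-$ be their respective preimages in $O_\ell$. They are disjoint $g$-geodesic segments. At a marked point, $F_\ell(p)$ equals $p$ or $T_\ell^\epsilon p$ according to its sign, which gives (3.4).

For small $\epsilon$, the metric is complete and negatively curved, hence Hadamard. Distinct original segments are disjoint or meet at a nonzero angle. So their perturbations share no arc, and therefore share at most one point.

***Claim 2.*** *For some $\sigma$, a family satisfying (3.4) has no Euclidean model of dimension $N=\lfloor k/24\rfloor-1$.*

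Suppose that it has a model. For each marked point $p$, the segments $\ell^{\sigma(p,\ell)}$ with $\ell\ni p$ have a common point. Choose a common point $z_p\in\mathbb R^N$ of their models.

The models of $\ell^+$ and $\ell^-$ are disjoint and convex. Hence an affine function $f_\ell$ strictly separates the two corresponding finite sets of points $z_p$, so that

$$\operatorname{sign}f_\ell(z_p)=\sigma(p,\ell)\quad\text{for every incidence}.$$

The $I=k^4$ expressions $f_\ell(z_p)$ are polynomials of degree at most two in at most $v=3k^3(N+1)$ variables. Since $I/v\ge8$, and $8ex<2^x$ for $x\ge8$, Lemma 2.5 shows that they take fewer than $2^I$ sign vectors. Some $\sigma$ is therefore missed. Models of smaller dimension are excluded too, since they embed in $\mathbb R^N$.

To finish, choose pairwise disjoint balls $B_k$ inside the prescribed ball. Carry out the construction for $k$ in $B_k$, with a perturbation of $C^k$-norm at most $2^{-k}\eta$, where $\eta>0$ is small. The perturbations sum to a smooth tensor, and by taking them smaller still we make it arbitrarily $C^\infty$-small. The resulting metric is Hadamard, and every constructed segment remains geodesic. ∎

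By compactness, the segments in Theorem 3.6 may be replaced by small closed neighborhoods without changing which subfamilies intersect. So the lower bound also holds for convex bodies.

On surfaces, the exponent $1/3$ cannot be improved for nonoverlapping segments.

**Theorem 3.7** *Every family of $m$ nonoverlapping geodesic segments on a Hadamard surface has a Euclidean model of dimension at most $Cm^{1/3}$, where $C$ is an absolute constant.*

**Proof** Let $P$ be a finite set containing all intersection points and at least one point of each segment. By induction on $m$, we construct a map $z$ on $P$ such that the sets $K_\ell=\operatorname{conv}z(P\cap\ell)$ form a model. We only have to show that a subfamily of the $K_\ell$ with a common point comes from segments with a common point. For $m=0$, no coordinates are needed.

Put $r=\lceil8C_0m^{1/3}\rceil$. Call a point *heavy* if it lies on more than $r$ segments, and *light* otherwise. If the heavy points have $I$ incidences, there are at most $I/r$ of them. Lemma 2.6 gives $I\le2C_0((mI/r)^{2/3}+m)$, so

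$$I\le\max\{4C_0m,\ 64C_0^3m^2/r^2\}\le mr/2 .$$

Thus at most $m/2$ segments contain more than $r$ heavy points. Call these segments *exceptional*, and let $z'$ be the map on $P$ given for them by induction.

Assign distinct real numbers $a_\ell$ to the segments and distinct real numbers $b_p$ to the points. For a light point let $y_p(T)=\prod_{\ell\ni p}(T-a_\ell)^2$, and for a heavy point let $y_p=0$. Identify $y_p$ with its $2r+1$ coefficients, and set

$$z(p)=\big(z'(p),\ y_p,\ b_p,b_p^2,\dots,b_p^{2r}\big).$$

Let $\xi\in K_\ell$ for all $\ell$ in a subfamily $S$. If all these segments are exceptional, the induction hypothesis applies. Otherwise choose a nonexceptional $\ell_0\in S$, and write $\xi=\sum_{p\in Q}\lambda_pz(p)$ as a convex combination with $Q\subset P\cap\ell_0$ and all $\lambda_p>0$.

Suppose that $Q$ contains a light point $p$. The polynomial component of $\xi$ vanishes at $a_\ell$ for every $\ell\in S$. All the polynomials $y_q$ are nonnegative, so $y_p(a_\ell)=0$. Hence $p$ lies on every $\ell\in S$.

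Suppose instead that all points of $Q$ are heavy, so that $|Q|\le r$. Any two representations of $\xi$ as a convex combination give the same average to each polynomial in $b_p$ of degree at most $2r$. The polynomial $\prod_{q\in Q}(T-b_q)^2$ shows that every representation is supported in $Q$. Lagrange interpolation then shows that its weights are the $\lambda_p$. Hence $Q\subset\ell$ for every $\ell\in S$.

We added $4r+1=O(m^{1/3})$ coordinates to a map for at most $m/2$ segments. Summing the geometric series gives the bound. ∎

# 4 Application

We apply the rank one lift to problem (1.1).

Let $\mathbb K$ be the reals, the complex numbers or the quaternions, and let $\Sigma=\operatorname{diag}(-1,1,\dots,1)$. Hyperbolic space over $\mathbb K$ consists of the vectors $x\in\mathbb K^{q+1}$ with $x^*\Sigma x=-1$, modulo unit scalars. Its distance is given by $\cosh d(x,p)=|x^*\Sigma p|$, and its curvature lies in $[-4,-1]$ [15]. Let $n\ge2$ be its real dimension, and put $o=(1,0,\dots,0)$.

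The Hermitian matrices of order $q+1$, with the inner product $\operatorname{Re}\operatorname{tr}(XY)$, form a Euclidean space of dimension $N\le(n+1)^2$. Put $\Phi(p)=\Sigma pp^*\Sigma$. Then

$$\langle xx^*,\Phi(p)\rangle=\cosh^2d(x,p),\qquad\|\Phi(x)\|=x^*x=\cosh 2d(x,o).\tag{4.1}$$

By Lemma 3.1, $\Phi$ is an exact lift.

If $H$ is positive definite, the minimizer of $x^*Hx$ on this hyperbolic space is explicit. Substituting $w=H^{1/2}x$ shows that it is a multiple of $H^{-1/2}w$, where $w$ is an eigenvector of $H^{-1/2}\Sigma H^{-1/2}$ for its only negative eigenvalue.

We make the following assumptions on this manifold $M$.

(A1) $U:M\to M$ is $\lambda$-demicontractive with $\lambda\in[0,1)$. That is, $d^2(Ux,p)\le d^2(x,p)+\lambda d^2(x,Ux)$ for $x\in M$ and $p\in Fix(U)$.

(A2) Each $F\in\{A,B\}$ is $L$-Lipschitz with respect to parallel transport along geodesics, where $L>0$. It is also pseudomonotone: $\langle F(x),\exp_x^{-1}y\rangle\ge0$ implies $\langle F(y),\exp_y^{-1}x\rangle\le0$.

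(A3) A number $R$ is known such that some $p\in\Omega$ satisfies $d(p,o)\le R$.

Here $VI(M,F)$ is the set of $p$ with $\langle F(p),\exp_p^{-1}y\rangle\ge0$ for all $y\in M$, which is the zero set of $F$. No continuity of $U$ is assumed. The vector field step below is the corrected extragradient step of [22].

---

**Algorithm 1: The lifted ellipsoid algorithm**

**Initialization.** Take $\varepsilon\in(0,1]$, $\beta=(1-\lambda)/2$ and $\tau=1/(L\sqrt{24R+10})$. Let $E$ be the ball of Hermitian matrices with center $0$ and radius $\rho=e^{2R}+\sqrt{q+1}$.

**Step 1.** Let $H$ be the center of $E$. If $H$ is not positive definite, choose $v\ne0$ with $v^*Hv\le0$, put $G=-vv^*$, and go to Step 4.

**Step 2.** Compute the minimizer $x$ of $x^*Hx$ on $M$.

**Step 3.** Use the first case that applies.

- If $d(x,o)>2R+1$, put $y=o$.
- If $d(x,Ux)>\varepsilon$, put $y=\exp_x(\beta\exp_x^{-1}Ux)$.
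- If $\|F(x)\|>\varepsilon$ for some $F\in\{A,B\}$, put $z=\exp_x(-\tau F(x))$ and $y=\exp_z(\exp_z^{-1}x-\tau F(z))$.
- Otherwise, stop and return $x$.

Put $G=yy^*-xx^*$.

**Step 4.** Replace $E$ by the ellipsoid of least volume containing $\{X\in E:\langle G,X-H\rangle\le0\}$, and return to Step 1.

---

**Theorem 4.1** *Let $M$ be a real, complex or quaternionic hyperbolic space as above, and let (A1)–(A3) hold. In exact arithmetic, Algorithm 1 returns a point with*

$$\max\{d(x,Ux),\|A(x)\|,\|B(x)\|\}\le\varepsilon$$

*after at most*

$$O\Big(n^4\Big(R+\log\frac{n(1+L)}{(1-\lambda)\varepsilon}\Big)\Big)$$

*iterations. Each iteration uses at most one evaluation of $U$ and three evaluations of the vector fields.*

**Proof** Fix $p$ as in (A3). Put $\delta=\varepsilon^2\min\{\beta^2,\tau^2/2\}$ and $\eta=\delta e^{-8R-2}/3$.

***Claim 1.*** *If Step 3 does not stop, then $d^2(y,p)<d^2(x,p)-\delta$ and $d(y,o)\le4R+1$.*

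In the first case, $d(y,p)\le R$ and $d(x,p)>R+1$, so both assertions hold. In the other cases $d(x,p)\le3R+1$, so the second assertion follows from the first.

In the second case, Lemma 2.3(2) and (A1) give

$$d^2(y,p)\le d^2(x,p)-\beta^2d^2(x,Ux).$$

In the third case, put $a=\exp_z^{-1}x$ and $w=a-\tau F(z)$. The vector $a$ is the parallel transport of $\tau F(x)$, so $\|w\|\le\tau L\|a\|$. Since $F(p)=0$, we have $\|a\|\le\tau Ld(x,p)$, and hence $d(z,p)\le6R+2$. Parts (1) and (4) of Lemma 2.3 now give

$$d^2(y,p)-d^2(x,p)\le(12R+5)\|w\|^2-\|a\|^2+2\tau\langle F(z),\exp_z^{-1}p\rangle .$$

The last term is nonpositive by (A2). The remaining terms sum to at most $-\tau^2\|F(x)\|^2/2$.

***Claim 2.*** *Every ellipsoid contains the ball $\mathcal B$ with center $\Phi(p)+2\eta I$ and radius $\eta$.*

The initial ellipsoid contains $\mathcal B$ by (4.1). Each $X\in\mathcal B$ has the form $\Phi(p)+Z$ with $\eta I\preceq Z\preceq3\eta I$. It suffices to show that every cut satisfies

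$$\langle G,X\rangle<0\le\langle G,H\rangle,$$

which also shows that $G\ne0$.

For a cut from Step 1, this holds because $X$ is positive definite. For a cut from Step 3, the right inequality is the minimality of $x$. The function $u\mapsto\cosh^2\sqrt u$ has derivative at least one. So (4.1) and Claim 1 give

$$\langle G,X\rangle<-\delta+3\eta\,y^*y\le-\delta+3\eta e^{8R+2}=0 .$$

Each cut multiplies the volume of $E$ by at most $e^{-1/(2N+2)}$ [23]. By Claim 2, there are at most $2N(N+1)\log(\rho/\eta)$ cuts. Substituting the values of $N$, $\rho$ and $\eta$ gives the stated bound. ∎

# 5 An example

The smallest case of Corollary 3.5 shows how exact lifts of two factors fail to combine.

The real positive definite $2\times2$ matrices form the product of a line and the surface $\det P=1$. On that surface,

$$\operatorname{tr}(X^{-1}P)=2\cosh\big(d(X,P)/\sqrt2\big),$$

so the inclusion into the symmetric matrices is an exact lift by Lemma 3.1. The natural candidate for the whole space is therefore

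$$\Phi(P)=\big(P/\sqrt{\det P},\ \tfrac12\ln\det P\big).$$

On the flat of matrices $\operatorname{diag}(e^{s+t},e^{s-t})$, this map is $(e^t,e^{-t},s)$.

Put $h=\ln2$, and consider the disjoint geodesic segments $s=t$ and $s=t+h/9$, for $0\le t\le3h$. On the first, average the images at $t=0$ and $t=2h$ with weights $2/9$ and $7/9$. On the second, average the images at $t=h$ and $t=3h$ with weights $7/9$ and $2/9$. Both averages equal

$$\Big(\frac{10}{3},\ \frac5{12},\ \frac{14h}{9}\Big).$$

So an infeasible problem has become feasible. By Theorem 3.4, some pair of disjoint segments has this defect whatever finite list of smooth coordinates is appended.

# 6 Conclusion

Among symmetric Hadamard manifolds, convex feasibility has a smooth finite-dimensional Euclidean reformulation exactly in the flat and rank one cases. On the real, complex and quaternionic hyperbolic spaces, this reformulation yields a polynomial iteration bound for problem (1.1) under (A1)–(A3). Without symmetry, arbitrarily small changes of the hyperbolic metric can make the required Euclidean dimension unbounded, even when each problem is reformulated separately.

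Two questions remain open. Our proof in higher rank uses smoothness, so it does not exclude nonsmooth exact lifts, or models of bounded dimension chosen separately for each family. Also, Theorem 3.7 covers only nonoverlapping segments on surfaces. The optimal dimension for general convex sets is not determined here.

# References

[1] G.C. Bento and J.G. Melo. Subgradient method for convex feasibility on Riemannian manifolds. *Journal of Optimization Theory and Applications*, 152:773–785, 2012.

[2] X.M. Wang, C. Li, and J.C. Yao. Subgradient projection algorithms for convex feasibility on Riemannian manifolds with lower bounded curvatures. *Journal of Optimization Theory and Applications*, 164:202–217, 2015.

[3] J. Bao, Z. Ma, Q. Ge, and J. He. Convergence of solutions of a kind of convex feasibility problem on Hadamard manifolds. *International Mathematical Forum*, 19(1):9–39, 2024.

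[4] V.S. Matveev. Geometric explanation of the Beltrami theorem. *International Journal of Geometric Methods in Modern Physics*, 3(3):623–629, 2006.

[5] A. Kristály, C. Li, G. López-Acedo, and A. Nicolae. What do 'convexities' imply on Hadamard manifolds? *Journal of Optimization Theory and Applications*, 170, 2016. arXiv:1408.0591.

[6] C. Criscitiello, D. Martínez-Rubio, and N. Boumal. Open problem: Polynomial linearly-convergent method for geodesically convex optimization? *Conference on Learning Theory*, 2023. arXiv:2307.12743.

[7] H. Hirai, H. Nieuwboer, and M. Walter. Interior-point methods on manifolds: theory and applications. arXiv:2303.04771, 2023.

[8] A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds. Preprint, arXiv:2612.25727, 2026.

[9] H. Karcher. Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, 30:509–541, 1977.

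[10] M. Tancer. Non-representability of finite projective planes by convex sets. *Proceedings of the American Mathematical Society*, 138:3285–3291, 2010.

[11] J. Fox, J. Pach, and A. Suk. Enumeration of intersection graphs of $x$-monotone curves. *Graph Drawing and Network Visualization*, 2024.

[12] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *26th Symposium on Foundations of Computer Science*, 277–280, 1985.

[13] M. Tancer. Intersection patterns of convex sets via simplicial complexes: a survey. In *Thirty Essays on Geometric Graph Theory*. Springer, 2013.

[14] I. Anagnostides, G. Farina, T. Sandholm, and B.H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

[15] M.R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

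[16] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

[17] H. Zhang and S. Sra. First-order methods for geodesically convex optimization. *Conference on Learning Theory*, 1617–1638, 2016.

[18] A. Ostrowski. Sur les relations algébriques entre les intégrales indéfinies. *Acta Mathematica*, 78:315–318, 1946.

[19] H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

[20] L.A. Székely. Crossing numbers and hard Erdős problems in discrete geometry. *Combinatorics, Probability and Computing*, 6:353–358, 1997.

[21] G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*. János Bolyai Mathematical Society, 2002.

[22] P. Zhang, J. Zhang, and S. Sra. Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. *SIAM Journal on Optimization*, 33(4), 2023.

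[23] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
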